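# Sharp error bounds for an interior penalty method for linear complementarity problems with fixed and perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyse the interior penalty method of Wang and Zhang for the Linear Complementarity Problem (LCP) $\min\{b-Ax,\,d-Cx\}=0$ in $\mathbb R^n$. They proved a Euclidean error bound of order $\sqrt{n\mu}$, where $\mu$ is the penalty parameter, when $C^\top A$ is positive definite. We assume only that $A$ and $C$ have non-positive off-diagonal entries and that $A\tau\ge e$ and $C\tau\ge e$ for some $\tau>0$, where $e=(1,\dots,1)^\top$. We first find the exact worst-case error of each component. If $(b,d)$ is random with a log-Lipschitz density, we show that the $i$th component has mean error $\mathcal O(\mu\ln(1/\mu))$ and root mean square error $\mathcal O(\mu^{3/4})$. The constants depend only on $\tau_i$ and the Lipschitz constant.

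If $C=I$ and $A$ is diagonally dominant, one scalar perturbation is enough to beat the square root. For every $b$, and all shifts $b-te$ with $t$ outside a set of measure at most $\varepsilon$, the Euclidean error is $\mathcal O(\varepsilon^{-1/3}\sqrt n\,\mu^{2/3})$. If $A$ is also symmetric, the error averaged over the components and over a unit interval of shifts is $\mathcal O(\mu\ln(1/\mu))$. In these two results the constants depend only on $\|A^{-1}\|_\infty$. All the rates are optimal among bounds that are uniform in $n$.

**Keywords** Linear complementarity problem · interior penalty method · M-matrix · obstacle problem · convergence rate · smoothed analysis

## 1 Introduction

Optimal stopping and singular control problems, such as the valuation of American options or of options under transaction costs, lead to equations of the form
$$\min\{f-L_1u,\ u^*-L_2u\}=0$$
with linear differential operators $L_1$ and $L_2$. A monotone discretization turns such an equation into the following problem, in which $n$ is large.

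**Problem 1** Given $A,C\in\mathbb R^{n\times n}$ and $b,d\in\mathbb R^n$, find $x^*\in\mathbb R^n$ such that
$$Ax^*\le b,\qquad Cx^*\le d,\qquad (Ax^*-b)^\top(Cx^*-d)=0. \tag{1}$$

Following earlier work on American options [10, 19], Wang and Zhang [16] approximate $x^*$ by the solution of
$$Ax_\mu-\mu./(Cx_\mu-d)=b,\qquad Cx_\mu<d, \tag{2}$$
where $\mu>0$ and $./$ is componentwise division. They normalize $d$ to zero by a translation. They take $A$ and $C$ to be irreducibly diagonally dominant M-matrices, with $A$ positive definite. Their main result [16, Theorem 3] says that if, in addition, $y^\top C^\top Ay\ge a_1\|y\|^2$ for all $y$ and some $a_1>0$, then
$$\|x^*-x_\mu\|\le\sqrt{n\mu/a_1} \tag{3}$$
in the Euclidean norm. In their experiments the convergence is faster than (3), even in a test where $C^\top A$ is not known to be positive definite.

A *Z-matrix* is a square matrix with non-positive off-diagonal entries. A Z-matrix $B$ is an *M-matrix* if it is invertible and $B^{-1}\ge0$. This holds if and only if $By>0$ for some $y>0$ [1, Chapter 6]. With $e=(1,\dots,1)^\top$, our standing assumption is the following.

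**H1.** $A$ and $C$ are Z-matrices, and there is a vector $\tau>0$ with $A\tau\ge e$ and $C\tau\ge e$.

The hypotheses of (3) imply H1 (Lemma 1). Often $\tau$ can be written down and is bounded independently of the mesh (Section 5).

Equation (2) defines the central path of (1), on which there is a large literature [7]. For a fixed sufficient LCP, the path approaches its limit at the rate $\mathcal O(\mu)$ under strict complementarity and at the rate $\mathcal O(\sqrt\mu)$ otherwise [13]. The constant in the first estimate involves the smallest positive slack, so it gives no uniform control under mesh refinement. Global error bounds for vertical LCPs [17, 18] yield the order $\sqrt\mu$ without positive definiteness. The method of [16] was extended to double obstacle problems in [15], and a recent analysis of the Signorini problem [6] again obtains the order $\sqrt\mu$. The recent advances in [9, 14] concern iteration counts.

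Random perturbations have been used to analyse the termination of interior point methods [12], the simplex method [4] and algorithms for games on graphs [8]. The bounds there depend on the dimension. We know of no earlier bound for (2) that beats the order $\sqrt\mu$ uniformly in $n$ without a non-degeneracy assumption.

In this work we first replace (3) by the exact componentwise worst case (Theorem 2). This shows that the order $\sqrt\mu$ cannot be improved for all data. Our main results show that such data are rare, in a sense that is uniform in $n$.

- Under H1, if $(b,d)$ has a log-Lipschitz density, the moments of the error are bounded by those of a scalar problem. This gives the mean rate $\mu\ln(1/\mu)$ (Theorem 3).
- If $C=I$ and $Ae\ge0$, the rate is $\mu^{2/3}$ on every line $\{b-te:t\in\mathbb R\}$, outside a set of small length (Theorem 4).
- If, moreover, $A$ is symmetric with respect to positive weights, the weighted mean error on a segment of that line is $\mathcal O(\mu\ln(1/\mu))$ (Theorem 5).

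In each case $x^*$ and $x_\mu$ belong to the same perturbed data.

Section 2 treats solvability. Section 3 contains the results for general $C$, and Section 4 those for $C=I$. Section 5 gives examples on sharpness and applies the results to the matrices tested in [16].

## 2 The interior method

Inequalities and scalar functions act on vectors componentwise, and $\circ$ is the componentwise product. We write $s_+=\max\{s,0\}$ and $\ln_+s=(\ln s)_+$. Put
$$p(y)=b-Ay,\qquad q(y)=d-Cy .$$
Then (2), for $\mu>0$, and (1), for $\mu=0$, both read
$$p(x_\mu)\ge0,\qquad q(x_\mu)\ge0,\qquad p(x_\mu)\circ q(x_\mu)=\mu e, \tag{4}$$
where $x_0=x^*$. We first check that H1 covers the setting of (3).

**Lemma 1** *If $A$ and $C$ are Z-matrices with $Ae\ge0$ and $Ce\ge0$, and $C^\top A$ is positive definite, then H1 holds.*

*Proof* Consider the finitely many matrices $B$ whose $i$th row is, for each $i$, the $i$th row of $A$ or of $C$. If $By=0$, then $(Cy)^\top Ay=0$, so $y=0$. Also $(B+\epsilon I)e>0$ for $\epsilon>0$. Hence $B^{-1}=\lim_{\epsilon\to0}(B+\epsilon I)^{-1}\ge0$.

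Choose $B$ to maximize $e^\top B^{-1}e$, and put $\tau=B^{-1}e>0$. Suppose that $(A\tau)_i<1$ or $(C\tau)_i<1$ for some $i$. Exchanging row $i$ gives a matrix $B'$ with $B'\tau\le e$ and $B'\tau\ne e$. Then $(B')^{-1}e-\tau$ is non-negative and non-zero, which contradicts the choice of $B$. ∎

The next theorem is a version of the classical least element property of Z-matrices [3]. Its proof uses the Chen–Harker–Kanzow–Smale function (see [2]).

**Theorem 1** *Let H1 hold and $\mu\ge0$. Then (4) has a unique solution $x_\mu$, and it is the greatest element of*
$$F_\mu=\{y:\ p(y)\ge0,\ q(y)\ge0,\ p(y)\circ q(y)\ge\mu e\}.$$

*Proof* Let
$$\Phi(y)=\tfrac12\Big(p(y)+q(y)-\sqrt{(p(y)-q(y))^2+4\mu e}\Big).$$
Then $F_\mu=\{\Phi\ge0\}$, and (4) is the equation $\Phi=0$. The function $z\mapsto\sqrt{z^2+4\mu}$ is 1-Lipschitz. So for any $x,y$ there is a diagonal matrix $\Theta$ with entries in $[0,1]$ such that
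$$\Phi(y)-\Phi(x)=B(x-y),\qquad B=\Theta A+(I-\Theta)C. \tag{5}$$
Since $B\tau\ge e$, $B$ is an M-matrix.

Take $\omega>0$ with $\omega a_{ii}\le1$ and $\omega c_{ii}\le1$ for all $i$. Then $I-\omega B\ge0$ and $(I-\omega B)\tau\le(1-\omega/\|\tau\|_\infty)\tau$. Thus $y\mapsto y+\omega\Phi(y)$ is a contraction in the norm $\max_i|y_i|/\tau_i$, and $\Phi$ has a unique zero $x_\mu$. If $y\in F_\mu$, then (5) gives $x_\mu-y=B^{-1}\Phi(y)\ge0$. ∎

For pairs of M-matrices, H1 is also necessary for (2) to be solvable for all data. Indeed, if $x_\mu$ solves (2) with $b=d=0$, a large multiple of $-x_\mu$ serves as $\tau$. Irreducible diagonal dominance is not enough. For
$$A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad C=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad b=d=0,$$
Problem 1 is solvable, but (2) is not, because $p_1+q_2\equiv0$. The existence statement [16, Theorem 1] therefore needs a further hypothesis such as H1. By Lemma 1, this does not affect (3).

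## 3 Convergence

Throughout, $r=x^*-x_\mu$ denotes the error. By Theorem 1 with $b=d=0$ and $\mu=1$, there is a unique vector $w$ with
$$Aw>0,\qquad Cw>0,\qquad Aw\circ Cw=e .$$

**Theorem 2** *Let H1 hold. For all $b,d$ and $\mu>0$,*
$$0\le r\le\sqrt\mu\,w\le\sqrt\mu\,\tau, \tag{6}$$
*and $r=\sqrt\mu\,w$ when $b=d=0$. If $y^\top C^\top Ay\ge a_1\|y\|^2$ for all $y$, with $a_1>0$, then $\|w\|\le\sqrt{n/a_1}$, so (6) implies (3).*

*Proof* We have $x_\mu\in F_0$ and $x^*-\sqrt\mu\,w\in F_\mu$. For zero data we also have $-\tau\in F_1$. These three inclusions and Theorem 1 give (6). For zero data, $x^*=0$ and $x_\mu=-\sqrt\mu\,w$. Finally, $a_1\|w\|^2\le(Cw)^\top Aw=n$. ∎

To go below $\sqrt\mu$ we must exclude some data. We use the smoothed analysis framework of Spielman and Teng [12], with a log-Lipschitz condition of the kind used by Dadush and Huiberts [4].

**H2.** $(b,d)$ is random, with a positive density $\rho$ on $\mathbb R^{2n}$ such that $|\ln\rho(\xi)-\ln\rho(\xi')|\le\|\xi-\xi'\|_1/\sigma$ for all $\xi,\xi'$ and some $\sigma>0$.

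For example, H2 holds if independent Laplace variables of scale $\sigma$ are added to the entries of arbitrary fixed data. H2 itself does not require independence.

Let $Z$ be a Laplace variable with density $\exp(-|z|/\sigma)/(2\sigma)$, and put
$$g_\mu(z)=\tfrac12\big(\sqrt{z^2+4\mu}-|z|\big),\qquad k_\mu(z)=\partial_\mu g_\mu(z)=(z^2+4\mu)^{-1/2}.$$
When $A=C=I$, the error is exactly $r_i=g_\mu(b_i-d_i)$. We shall show that this uncoupled case is the worst one.

For $\mu>0$, write $p=p(x_\mu)$, $q=q(x_\mu)$ and $z_j=p_j-q_j$. Then $p_j+q_j=1/k_\mu(z_j)$. The Z-matrix
$$J=\operatorname{diag}(q)A+\operatorname{diag}(p)C$$
satisfies $J\tau\ge p+q>0$. Hence $H=J^{-1}\ge0$ and $H(p+q)\le\tau$. By the implicit function theorem, $x_\mu$ is smooth in $(\mu,b,d)$, and differentiating (4) gives $\partial_\mu r=He$. For a fixed index $i$ we therefore have
$$\frac{\partial_\mu r_i}{\tau_i}=\sum_j\pi_j\,k_\mu(z_j),\qquad \pi_j:=\frac{H_{ij}(p_j+q_j)}{\tau_i}\ge0,\qquad\sum_j\pi_j\le1. \tag{7}$$
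The weights $\pi_j$ and the numbers $z_j$ depend on the same random data. The next lemma shows that the weights nevertheless cannot concentrate on small $|z_j|$.

**Lemma 2** *Let H1 and H2 hold, and fix $\mu>0$ and $i$. If $\psi\ge0$ is even and non-increasing on $[0,\infty)$, then*
$$\mathbb E\sum_j\pi_j\psi(z_j)\le\mathbb E\,\psi(Z).$$

*Proof* We claim that the measure $S\mapsto\mathbb E\sum_j\pi_j\mathbf 1_S(z_j)$ has a density $f$ with
$$f(z')\ge\exp(-|z-z'|/\sigma)\,f(z)\qquad\text{for all }z,z'. \tag{8}$$

Fix $j$ and all the data except $(b_j,d_j)$. Set the $j$th unknown equal to $s\in\mathbb R$ and drop the $j$th row of (4). What remains is a system of type (4) in dimension $n-1$. Its matrices are principal submatrices of $A$ and $C$, and they satisfy H1 with the corresponding subvector of $\tau$. So it determines a unique vector $X(s)\in\mathbb R^n$ with $X_j(s)=s$. This vector is smooth in $s$ and does not depend on $(b_j,d_j)$.

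Let $P(z)=\frac12(\sqrt{z^2+4\mu}+z)$ and $Q(z)=\frac12(\sqrt{z^2+4\mu}-z)$. They parametrize the positive branch of $PQ=\mu$, and
$$P'=\frac P{P+Q},\qquad Q'=-\frac Q{P+Q},\qquad |P'|+|Q'|=1. \tag{9}$$
By uniqueness for the full and the reduced systems, the map
$$\Psi(s,z)=\big((AX(s))_j+P(z),\ (CX(s))_j+Q(z)\big)$$
is the inverse of the smooth map $(b_j,d_j)\mapsto(x_{\mu,j},z_j)$. It is thus a diffeomorphism of $\mathbb R^2$.

Put $\kappa=Q(z)(AX'(s))_j+P(z)(CX'(s))_j$. Differentiating the retained equations gives $(JX')_l=0$ for $l\ne j$, while $(JX')_j=\kappa$. Hence $X_l'=\kappa H_{lj}$ for every $l$. Taking $l=j$ shows that $\kappa>0$. By (9), $|\det\Psi'|=\kappa/(P+Q)$. Consequently
$$\pi_j\,|\det\Psi'(s,z)|=X_i'(s)/\tau_i,$$
and the right-hand side is non-negative and independent of $z$. Changing variables, and suppressing the fixed arguments of $\rho$, we get
$$\iint\pi_j\mathbf 1_S(z_j)\,\rho\ \mathrm db_j\,\mathrm dd_j=\int_S\int_{\mathbb R}\frac{X_i'(s)}{\tau_i}\,\rho(\Psi(s,z))\,\mathrm ds\,\mathrm dz .$$
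By (9) and H2, the function $z\mapsto\rho(\Psi(s,z))$ satisfies (8). That inequality is preserved when we integrate over $s$ and the remaining data and sum over $j$. This proves the claim.

By (7), $\int f\le1$. For $a\ge0$, (8) gives $\int_a^\infty f\ge\exp(-a/\sigma)\int_0^\infty f$, and likewise on the negative axis. Therefore
$$\int_{-a}^af\le1-\exp(-a/\sigma)=\mathbb P(|Z|\le a).$$
The superlevel sets of $\psi$ are symmetric intervals, so integration over the levels completes the proof. ∎

**Theorem 3** *Let H1 and H2 hold. For every index $i$, every $\mu>0$ and every $\gamma\ge1$,*
$$\mathbb E\,r_i^\gamma\le\tau_i^\gamma\ \mathbb E\,g_\mu(Z)^\gamma. \tag{10}$$
*In particular,*
$$\mathbb E\,r_i\le\frac{\tau_i\,\mu}{2\sigma}\Big(3+\ln\frac{\sigma^2}{\mu}\Big)\quad(\mu\le\sigma^2),\qquad \mathbb E\,r_i^2\le\frac{4\tau_i^2}{3\sigma}\,\mu^{3/2}\quad(\mu>0). \tag{11}$$
*For each $n,\mu,\sigma$ and $\gamma$, the factor $\mathbb E\,g_\mu(Z)^\gamma$ is the smallest for which (10) holds under H1 and H2.*

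*Proof* Fix $a\ge0$. Since $\sum_j\pi_j\le1$, (7) and Lemma 2 give
$$\mathbb E\Big(\frac{\partial_\mu r_i}{\tau_i}-k_\mu(a)\Big)_+\le\mathbb E\sum_j\pi_j\big(k_\mu(z_j)-k_\mu(a)\big)_+\le\mathbb E\big(k_\mu(Z)-k_\mu(a)\big)_+ .$$
Integrate with respect to the penalty parameter from $0$ to $\mu$. On the left we use $r\to0$ as $\mu\to0$, and the fact that the positive part of an integral is at most the integral of the positive part. On the right, the sign of $k_\mu(Z)-k_\mu(a)$ does not depend on $\mu$. With $\alpha=g_\mu(a)$ we obtain
$$\mathbb E\,(r_i/\tau_i-\alpha)_+\le\mathbb E\,(g_\mu(Z)-\alpha)_+ . \tag{12}$$
As $a$ varies, $\alpha$ covers $(0,\sqrt\mu\,]$. For larger $\alpha$ both sides vanish, by (6) and $g_\mu\le\sqrt\mu$. Letting $\alpha\to0$ gives (10) for $\gamma=1$. For $\gamma>1$, (10) follows from (12) and the identity
$$y^\gamma=\gamma(\gamma-1)\int_0^\infty(y-\alpha)_+\,\alpha^{\gamma-2}\,\mathrm d\alpha,\qquad y\ge0. \tag{13}$$

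Next, $g_\mu(z)\le\min\{\sqrt\mu,\mu/|z|\}$. For $\mu\le\sigma^2$, splitting the integral at $\sqrt\mu$ and $\sigma$ gives
$$\mathbb E\,g_\mu(Z)=\frac1\sigma\int_0^\infty g_\mu(z)\exp(-z/\sigma)\,\mathrm dz\le\frac\mu\sigma\Big(1+\ln\frac\sigma{\sqrt\mu}+\frac12\Big).$$
The substitution $z=\mu/y-y$, for which $g_\mu(z)=y$, gives
$$\mathbb E\,g_\mu(Z)^2\le\frac1\sigma\int_0^{\sqrt\mu}(\mu+y^2)\,\mathrm dy=\frac{4\mu^{3/2}}{3\sigma}.$$
This proves (11).

For the last assertion, take $A=C=I$ and $\tau=e$. Let the pairs $(b_i,d_i)$ be independent, with density proportional to
$$\exp\big(-[(1-\epsilon)|b_i-d_i|+\epsilon|b_i+d_i|]/\sigma\big),\qquad0<\epsilon<1.$$
Then H2 holds, and $r_i$ is distributed as $g_\mu(Z/(1-\epsilon))$. Now let $\epsilon\to0$. ∎

In the norm of (3), Theorem 3 gives
$$\big(\mathbb E\|x^*-x_\mu\|^2\big)^{1/2}\le\frac{2\|\tau\|}{\sqrt{3\sigma}}\,\mu^{3/4}.$$
Since $g_\mu(z)\ge\mu/(|z|+\sqrt\mu)$, the example in the proof also shows that both orders in (11) are attained as $\mu\to0$.

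## 4 Convergence for obstacle problems

H2 requires noise in all $2n$ entries of the data. For obstacle problems it is enough to add a constant to $b$, which preserves any smoothness the data may have. One-parameter families are used in a similar spirit in the generic regularity theory of free boundaries [5], but we need no regularity theory here. In this section we assume the following.

**H3.** $C=I$, and $A$ is an M-matrix with $Ae\ge0$.

Put $v=A^{-1}e>0$ and $\bar v=\frac1n\sum_iv_i$. Then H1 holds with $\tau=v+e$. Fix arbitrary $b$ and $d$, and let $r(\mu,t)$ be the error for the data $(b-te,d)$, $t\in\mathbb R$. After a translation we may assume $d=0$.

For these data write $u(t)=-x^*$, $u_\mu(t)=-x_\mu$ and $\lambda(t)=Au(t)+b-te$. Thus $r=u_\mu-u$. By Theorem 1, $u_\mu(t)$ is the least vector $y$ such that
$$y\ge0,\qquad Ay+b-te\ge0,\qquad y\circ(Ay+b-te)\ge\mu e. \tag{14}$$

For $\mu=0$, the conditions (14) define a convex set of pairs $(y,t)$, and they remain true when $t$ decreases. Hence each $u_i$ is convex and non-decreasing. The set $\{i:u_i(t)>0\}$ grows with $t$, and $u$ is affine as long as this set is constant. So $u$ is piecewise affine with finitely many pieces.

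We have $u(t)=0$ for very negative $t$, and $u(t)=tv-A^{-1}b$ for large $t$. It follows that $\nu_i=u_i''$ is a positive measure with finite support and total mass $v_i$. Let
$$N_i(t,s)=\nu_i([t-s,t+s]).$$
The following lemma bounds the $i$th component of the error in terms of this one measure.

**Lemma 3** *Let H3 hold. For all $i$, all $t\in\mathbb R$ and all $\mu,\delta>0$,*
$$r_i(\mu,t)\le\frac{2\mu}\delta+\frac\delta2N_i(t,\delta)+\mu\int_\delta^\infty\ln\Big(1+\frac{\delta\,s\,N_i(t,s)}{2\mu}\Big)\frac{\mathrm ds}{s^2}. \tag{15}$$

*Proof* Replacing $b$ by $b-te$, we may take $t=0$. We shall construct a vector that satisfies (14).

For those $s>0$ at which $u'(-s)$ exists, define
$$U(s)=u(0)-u(-s)-s\,u'(-s).$$
Then $U$ is bounded, and $U_i(s)=\int_{(-s,0]}|\xi|\,\mathrm d\nu_i(\xi)$ lies in $[0,sN_i(0,s)]$. The derivative of $(u(0)-u(-s))/s$ is $-U(s)/s^2$. Hence
$$\int_\delta^\infty AU(s)\,\frac{\mathrm ds}{s^2}=\frac{A(u(0)-u(-\delta))}\delta=e+\frac{\lambda(0)-\lambda(-\delta)}\delta\ge e-\frac{\lambda(-\delta)}\delta. \tag{16}$$

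For each $i$ and each such $s$,
$$(AU(s))_i=0\qquad\text{or}\qquad U_i(s)=u_i(0). \tag{17}$$
Indeed, if $u_i(-s)>0$, then $\lambda_i$ vanishes near $-s$ and at $0$, so
$$(AU(s))_i=\lambda_i(0)-\lambda_i(-s)-s\lambda_i'(-s)=0.$$
If $u_i(-s)=0$, then $u_i'(-s)=0$ because $u_i\ge0$, and so $U_i(s)=u_i(0)$.

Let $\eta=2\mu/\delta$ and $h(\xi)=\ln(1+\xi/\eta)$. By concavity, $h(U_j)\le h(U_i)+h'(U_i)(U_j-U_i)$, with equality for $j=i$. Multiply by $a_{ij}$ and sum over $j$. Since $h(\xi)\ge\xi h'(\xi)$ and $Ae\ge0$, this gives
$$(Ah(U))_i\ge h'(U_i)(AU)_i=\frac{(AU)_i}{\eta+u_i(0)},$$
where the equality follows from (17).

Now put
$$W=\mu\int_\delta^\infty h(U(s))\,\frac{\mathrm ds}{s^2}\ge0,\qquad\kappa_i=\frac\mu{\eta+u_i(0)}\le\frac\delta2 .$$
The bound on $Ah(U)$ and (16) give
$$(AW)_i\ge\kappa_i\Big(1-\frac{\lambda_i(-\delta)}\delta\Big)\ge\kappa_i-\frac12\lambda_i(-\delta).$$

Define $y=\frac12(u(\delta)+u(-\delta))+\eta e+W$. By convexity, $y_i\ge u_i(0)+\eta=\mu/\kappa_i$. Moreover,
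$$(Ay+b)_i=\tfrac12\big(\lambda_i(\delta)+\lambda_i(-\delta)\big)+\eta(Ae)_i+(AW)_i\ge\kappa_i .$$
Thus $y$ satisfies (14), and $r\le y-u(0)$. Finally,
$$u_i(\delta)+u_i(-\delta)-2u_i(0)=\int(\delta-|\xi|)_+\,\mathrm d\nu_i(\xi)\le\delta N_i(0,\delta).$$
Together with $U_i(s)\le sN_i(0,s)$, this yields (15). ∎

**Theorem 4** *Let H3 hold, and let $b$ and $d$ be arbitrary.*

*(a) For each $\varepsilon>0$ there is a set $E\subset\mathbb R$ of Lebesgue measure at most $\varepsilon$ such that*
$$\|r(\mu,t)\|\le14\sqrt n\,\Big(\frac{\bar v}\varepsilon\Big)^{1/3}\mu^{2/3}\qquad\text{for all }t\notin E\text{ and all }\mu>0. \tag{18}$$

*(b) For each $i$ and each $\mu>0$,*
$$\Big(\int_{\mathbb R}r_i(\mu,t)^3\,\mathrm dt\Big)^{1/3}\le14\,v_i^{1/3}\mu^{2/3}. \tag{19}$$

*Proof* (a) Let $M_i(t)=\sup_{s>0}N_i(t,s)/s>0$. Where $M_i$ is finite, apply (15) with $\delta=(\mu/M_i)^{1/3}$. Since $\int_0^\infty\ln(1+cs^2)s^{-2}\,\mathrm ds=\pi\sqrt c$, we obtain
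$$r_i(\mu,t)\le\Big(\frac52+\frac\pi{\sqrt2}\Big)M_i(t)^{1/3}\mu^{2/3}\le5M_i(t)^{1/3}\mu^{2/3}. \tag{20}$$

We now use the Hardy–Littlewood covering argument. Each point of $\{M_i>\beta\}$ lies in an open interval $S$ of length $|S|<2\nu_i(S)/\beta$. Any compact subset is covered by finitely many such intervals, with no point in more than two of them. Hence $|\{M_i>\beta\}|\le4v_i/\beta$.

The decreasing rearrangement of $M_i$ is therefore at most $4v_i/s$ at the point $s$. Put $\Gamma=\sum_iM_i^{2/3}$. For any set $S$ of measure $\varepsilon$,
$$\int_S\Gamma\,\mathrm dt\le\sum_i\int_0^\varepsilon(4v_i/s)^{2/3}\,\mathrm ds\le3n(4\bar v)^{2/3}\varepsilon^{1/3},$$
where the last step uses Jensen's inequality. Thus $E=\{\Gamma>3n(4\bar v/\varepsilon)^{2/3}\}$ contains no subset of measure $\varepsilon$, and so $|E|\le\varepsilon$. By (20), $\|r\|^2\le25\mu^{4/3}\Gamma$. Since $75\cdot4^{2/3}<14^2$, (18) follows.

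(b) Fix $i$ and $\mu$, and drop the index $i$. We choose a local scale, in the manner of the auxiliary function used for Schrödinger operators in [11].

For fixed $t$, let $K(\delta)=\max_{s\ge\delta}N(t,s)/s^2$. The maximum exists because $N(t,\cdot)$ is bounded and upper semicontinuous. The function $K$ is non-increasing, while $\delta^2K(\delta)$ is non-decreasing with values in $(0,v]$. Hence $\delta^4K(\delta)$ increases continuously and strictly from $0$ to $\infty$.

Let $\delta=\delta(t)$ solve $\delta^4K(\delta)=\mu$, and let $R=R(t)$ be the largest maximizer in $K(\delta)$. Then $R\ge\delta\ge\sqrt{\mu/v}$ and
$$N(t,s)\le\mu s^2/\delta^4\quad\text{for }s\ge\delta,\qquad\text{with equality for }s=R. \tag{21}$$
As $\nu$ has finite support, $\delta$ and $R$ are semialgebraic functions of $t$, and hence measurable. From (15), (21) and $\ln(1+s^3/2)\le\ln\frac32+3\ln s$ for $s\ge1$, we get
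$$r(\mu,t)\le\frac\mu\delta\Big(\frac52+\int_1^\infty\ln(1+s^3/2)\frac{\mathrm ds}{s^2}\Big)\le\frac{6\mu}{\delta(t)}. \tag{22}$$

Let $T_\xi=\{t:|t-\xi|\le R(t)\}$. The equality in (21) and Tonelli's theorem give
$$\mu\int_{\mathbb R}\frac{\mathrm dt}{\delta^3}=\int_{\mathbb R}N(t,R)\frac\delta{R^2}\,\mathrm dt=\int\Big(\int_{T_\xi}\frac\delta{R^2}\,\mathrm dt\Big)\mathrm d\nu(\xi). \tag{23}$$

Fix $\xi$ and put $R_0=\inf_{T_\xi}R>0$. Let $t,t'\in T_\xi$, with corresponding values $\delta,R$ and $\delta',R'$, and suppose $R'\le R$. Then $[t'-R',t'+R']\subset[t-3R,t+3R]$, so (21) yields
$$\frac\mu{R'^2}\le\frac{\mu R'^2}{\delta'^4}=N(t',R')\le N(t,3R)\le\frac{9\mu R^2}{\delta^4}.$$
Taking the infimum over $R'$ gives $\delta\le\sqrt{3RR_0}$ on $T_\xi$. Therefore
$$\int_{T_\xi}\frac\delta{R^2}\,\mathrm dt\le\sqrt{3R_0}\int_{\mathbb R}\max\{R_0,|t-\xi|\}^{-3/2}\,\mathrm dt=6\sqrt3 .$$
By (22) and (23), $\int r^3\,\mathrm dt\le6^4\sqrt3\,v\mu^2<14^3v\mu^2$. ∎

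If $y^\top Ay\ge a_1\|y\|^2$, as in (3) with $C=I$, then $\bar v\le\|v\|/\sqrt n\le1/a_1$. Outside $E$, the bound $\sqrt n\,(\mu/a_1)^{1/2}$ in (3) may thus be replaced by $14\sqrt n\,(\mu^2/(\varepsilon a_1))^{1/3}$.

Example 1 below shows that the exponent $2/3$ is optimal under H3. With symmetry, however, the single parameter $t$ recovers the rates of Theorem 3.

**Theorem 5** *Let H3 hold. Suppose that $m_ia_{ij}=m_ja_{ji}$ for all $i,j$, where $m_i>0$ and $\sum_im_i=1$. Put $V=\|v\|_\infty$. Then for all $b,d$, all $\mu>0$ and every interval $S$ of length $L>0$,*
$$\int_S\sum_im_ir_i\,\mathrm dt\le\mu\Big(1+\ln_+\frac{16VL^2}\mu\Big),\qquad\int_{\mathbb R}\sum_im_ir_i^2\,\mathrm dt\le16\sqrt V\mu^{3/2}. \tag{24}$$

*Proof* Write $y=u_\mu(t)$, so that $Ay+b-te=\mu./y$. Let $G=(A+\operatorname{diag}(\mu./y^2))^{-1}$. Then $0\le G\le A^{-1}$ and $m_iG_{ij}=m_jG_{ji}$. Differentiation and $Ae\ge0$ give
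$$\partial_ty=Ge\le Ve,\qquad\partial_\mu y=G(1./y),\qquad G(\mu./y^2)\le e .$$

Let $\beta>0$, and split the sum $\partial_\mu y_i=\sum_jG_{ij}/y_j$ according to the size of $y_j$. The terms with $y_j\le\mu\beta/2$ contribute at most $\beta/2$, by the third relation. The terms with $y_j\ge2V/\beta$ contribute at most $\beta/2$, by the first. Let $\chi$ be the indicator function of the possibly empty interval $(\mu\beta/2,\,2V/\beta)$. By symmetry,
$$\sum_im_i(\partial_\mu y_i-\beta)_+\le\sum_{i,j}m_iG_{ij}\frac{\chi(y_j)}{y_j}=\sum_jm_j\,\chi(y_j)\,\partial_t\ln y_j .$$
Each $y_j$ increases with $t$, so
$$\int_{\mathbb R}\sum_im_i(\partial_\mu r_i-\beta)_+\,\mathrm dt\le\ln_+\frac{4V}{\mu\beta^2}.$$

Take $\beta=2\theta\sqrt{V/\mu}$ with $\theta>0$ fixed, and integrate with respect to the penalty parameter from $0$ to $\mu$. Writing $\alpha=4\theta\sqrt{V\mu}$, we obtain
$$\int_{\mathbb R}\sum_im_i(r_i-\alpha)_+\,\mathrm dt\le2\mu\ln_+\frac{4\sqrt{V\mu}}\alpha\qquad\text{for all }\alpha>0.$$
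The choice $\alpha=\mu/L$ gives the first bound in (24). Integration over $\alpha$, using (13) with $\gamma=2$, gives the second. ∎

For $A=I$ and $b=d=0$ we have $r_i=g_\mu(t)$. Thus both orders in (24) are attained when $0$ is an interior point of $S$.

## 5 Examples

The first two examples show the limits of Section 4. The other two verify our assumptions for standard discretizations.

**Example 1. The exponent $2/3$ is optimal.** Let $n$ be even, $C=I$ and $d=0$, and put
$$(Ay)_k=y_k+n(y_k-y_{k-1})\quad(y_0=0),\qquad b_k=-k/n,\qquad\mu=n^{-3}.$$
Then H3 holds, $v\le e$, and $y^\top Ay\ge\|y\|^2$.

For $t\in(-\frac12,0]$, let $l$ be the first index with $l/n+t>0$, so that $l\le n/2$. The exact solution has $u_k=0$ for $k<l$, and $(n+1)u_k=nu_{k-1}+k/n+t$ for $k\ge l$. In particular $u_l\le n^{-2}$. For $k\ge l$, the error satisfies
$$(n+1)r_k=nr_{k-1}+\frac\mu{u_k+r_k}.$$
Taking $k=l$ gives $n^2r_l(1+n^2r_l)\ge n/(n+1)\ge\frac12$, so $n^2r_l\ge\frac13$. Since $(n/(n+1))^n\ge\frac13$, we conclude that
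$$r_k(\mu,t)\ge\tfrac19\,\mu^{2/3}\qquad\text{for all }k\ge n/2\text{ and all }t\in(-\tfrac12,0].$$

Letting $n\to\infty$ shows that the exponent cannot be increased in (18) or (19). It also shows that both bounds in (24), with $m_i=1/n$, fail without symmetry. The matrix can be made irreducible by adding a small positive multiple of $\operatorname{tridiag}(-1,2,-1)$. By (5), this changes the errors arbitrarily little for $t$ in a bounded set.

**Example 2. Theorem 4 does not extend to all $C$.** Take
$$A=I,\qquad C=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad b=d=0.$$
Then H1 holds with $\tau=(1,2)^\top$, and $C^\top A$ is positive definite. For the data $(b-te,d)$ with $t\ge0$, we have $x^*=-te$ and $r_2(r_2-r_1)=\mu$. Thus $r_2\ge\sqrt\mu$ for every $t\ge0$. For general $C$, a richer perturbation such as H2 is needed.

**Example 3. Tests 1 and 2 of [16].** On a uniform mesh of size $h$ in the unit square, with zero boundary values, let $A=-\Delta_h+D_1+D_2$. Here $\Delta_h$ is the five-point Laplacian, and $D_1,D_2$ are backward difference quotients. Let $\xi$ be the vector of first coordinates of the interior nodes. Then $-\Delta_h\xi\ge0$, $D_1\xi=e$ and $D_2\xi\ge0$.

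In Test 2, $C=D_1+D_2$, so H1 holds with $\tau=\xi\le e$. Hence $\|x^*-x_\mu\|_\infty\le\sqrt\mu$ on every mesh and for all data, whether or not $C^\top A$ is positive definite. Under H2, and for $\mu\le\sigma^2$, the mean error at every node is at most $\frac\mu{2\sigma}(3+\ln(\sigma^2/\mu))$.

In Test 1, $C=I$, and H3 holds with $V\le1$. The matrix $A$ is symmetric with respect to weights proportional to $(1+h)^{-k-l}$ at the node $(kh,lh)$. These weights differ by a factor of at most $\exp(2)$. So Theorems 4 and 5 both apply, with mesh-independent constants.

The nearly linear mean rates are consistent with the rates observed in [16]. They are not assertions about the particular unperturbed data used there.

**Example 4. American options.** Apply the fully implicit scheme on $[0,T]$, with a spatial Z-matrix $L_h$ such that $L_he\ge0$. Collect all time levels into one system. Its matrix $A$ has diagonal blocks $I/\Delta t+L_h$ and subdiagonal blocks $-I/\Delta t$, and $Ae\ge0$.

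The vector $y$ equal to $k\Delta t$ on level $k$ satisfies $Ay\ge e$. Hence H3 holds and $v\le Te$. Theorem 4 therefore bounds the penalty error accumulated over all time steps, with $v_i$ and $\bar v$ replaced by $T$. This holds for any payoff and any number of assets.

## 6 Conclusions

Under H1, which is weaker than the hypotheses of (3), the worst-case error of the interior penalty method is exactly $\sqrt\mu\,w$. For data with a log-Lipschitz density, the mean error is $\mathcal O(\mu\ln(1/\mu))$ and the root mean square error is $\mathcal O(\mu^{3/4})$, and the uncoupled problem is extremal. For obstacle problems with a diagonally dominant M-matrix, all constant shifts of $b$ outside a set of small measure give the rate $\mu^{2/3}$. Symmetry improves this to $\mu\ln(1/\mu)$ on average. The rates are optimal among bounds uniform in $n$, and none of them requires strict complementarity or regularity of a free boundary.
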